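# On the query complexity of $q$-coordinate algorithms for linearly constrained non-convex problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many partial derivatives are needed to reach an approximate stationary point of a non-convex function of $n$ variables, subject to $m$ linear equality constraints and bounds. One query returns $q$ partial derivatives, the gradient is $L$-Lipschitz on every set of $q$ coordinates, and $\Delta$ bounds the initial optimality gap. Put $\kappa=L\Delta/\varepsilon^2$.

For $m<q$, and for lower and upper bounds at least $\varepsilon/(L\sqrt n)$ apart, we give a feasible randomized algorithm that reaches KKT residual $\varepsilon$ with $\tilde O((n/q)^{3/2}(1+\kappa))$ queries. This bound does not depend on the constraint matrix. For $\operatorname{polylog}(n)\le\kappa\le n$, we prove that it is optimal up to logarithmic factors among all randomized algorithms, already for one constraint.

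For the weaker measure given by the decrease of the quadratic model, and in the same range of $\kappa$, we prove the lower bound $\tilde\Omega(\mu\kappa n/q)$, provided that $\mu=\min\{m,\sqrt q,\sqrt{n/q}\}$ is at least polylogarithmic.

## 1 Introduction

Problems with millions of variables are often attacked by methods that avoid forming the full gradient. Coordinate descent (CD) methods are the main example. Their natural cost is the number of partial derivatives they evaluate, and a basic question is how this number grows with the dimension $n$.

When the constraints are separable, the known bounds are linear in $n$. This was shown for convex problems by Nesterov [15] and by Richtárik and Takáč [19], and for non-convex problems by Patrascu and Necoara [16]. Necoara, Nesterov and Glineur [13] obtained similar rates for separable convex problems with a sum constraint and no bounds.

Less is known when equality constraints and bounds occur together. Necoara and Patrascu [14] proved a bound quadratic in $n$ for random pair updates on convex problems with one constraint. Reddi et al. [18] pointed out that its extension to $m$ constraints is exponential in $m$, and removed this dependence in special cases. Patrascu and Necoara [16] analysed pair updates for non-convex problems. The greedy rules of Tseng and Yun [21], Beck [3] and Ramesh et al. [17] change few variables per iteration, but they read the whole gradient.

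Ghaffari-Hadigheh, Sinjorgo and Sotirov [10] asked what is gained by working with $q$ coordinates at a time. They introduced the $q$-RCCD algorithm under a $q$-coordinate Lipschitz assumption, observed a clear numerical benefit, and proved a rate proportional to $n/q$. However, their stationarity measure is scaled by $\binom{n-1}{q-1}$, so this rate does not describe a fixed notion of accuracy, see Remark 3.2. For the KKT residual under their assumption, the best bound we know is $O((n/q)^2\kappa)$ queries of $q$ partial derivatives. It comes from the projected gradient method (PGM). The lower bounds of Carmon et al. [6] and of Liu, Lin and Xu [12] count full gradients and do not address the dependence on $n/q$.

In this paper we show that, for the KKT residual, the exponent of $n/q$ is $3/2$. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

* For $m<q$ and bounds at least $\varepsilon/(L\sqrt n)$ apart, our multilevel random coordinate constrained (MRCC) algorithm reaches KKT residual $\varepsilon$ with $\tilde O((n/q)^{3/2}(1+\kappa))$ queries, with probability at least $2/3$ (Theorem 4.7). Its iterates are feasible, and each iteration changes $O(q+\log n)$ variables. No condition number of the constraints enters the bound.
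* For one constraint and $\operatorname{polylog}(n)\le\kappa\le n$, every randomized algorithm needs $\tilde\Omega((n/q)^{3/2}\kappa)$ queries (Theorem 5.8(a)). The algorithm may query infeasible points, and it also receives exact function values.
* For the weaker model decrease measure, in the same range of $\kappa$, every randomized algorithm needs $\tilde\Omega(\mu\kappa n/q)$ queries when $\mu=\min\{m,\sqrt q,\sqrt{n/q}\}$ is at least polylogarithmic (Theorem 5.8(b)). Hence the exponent $3/2$ is optimal for this measure too when $q\ge\sqrt n$ and $\operatorname{polylog}(n)\le\sqrt{n/q}\le m<q$.

These results count queries. The MRCC algorithm solves a convex subproblem in each iteration, and we do not count the arithmetic for it.

Several ingredients come from earlier work. A table of outdated partial derivatives with error bounds is used by Stich, Raj and Jaggi [20]. Sampling at geometric rates goes back to Indyk and Woodruff [11], and controlling violated constraints through a random sample goes back to Clarkson [8]. Our rounding follows [4, 9]. The lower bound uses a chain of hidden directions and a soft projection as in [6]. It hides each link among many candidates as in [7], and it uses an adaptive sensing argument in the spirit of [1].

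Section 2 presents the problem and the algorithm, and Section 3 defines the stationarity measures. The algorithm is analysed in Section 4, and the lower bounds are proved in Section 5.

## 2 A multilevel random coordinate constrained algorithm

Let $f:\mathbb R^n\to\mathbb R$ be differentiable, and let $A\in\mathbb R^{m\times n}$ have columns $a_1,\dots,a_n$. We consider
$$\min\{f(x):x\in P\},\qquad P=\{x\in\mathbb R^n: Ax=b,\ e\le x\le g\},\tag{2.1}$$
where the bounds may be infinite. We are given $\bar x\in P$ and $\Delta\ge f(\bar x)-\inf_Pf$. A *query* is a pair $(x,J)$ with $J\subseteq[n]$ and $|J|\le q$. It returns $\nabla_Jf(x)$.

For $x_i\in[e_i,g_i]$ and $c\in\mathbb R$, define the *violation*
$$V_i(x_i,c)=\begin{cases}\max\{-c,0\}&\text{if }x_i=e_i,\\ |c|&\text{if }e_i<x_i<g_i,\\ \max\{c,0\}&\text{if }x_i=g_i.\end{cases}$$
It is 1-Lipschitz in $c$.

**Necessary Optimality Condition.** If $x$ is a local minimum of (2.1), then some $\lambda\in\mathbb R^m$ satisfies $V_i(x_i,\partial_if(x)+a_i^\top\lambda)=0$ for all $i\in[n]$.

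The first assumption is that of [10], with a common constant. The second is needed only for the algorithm.

**Assumption 1.** We have $2\le q\le n$, and $\|\nabla_Jf(x+s)-\nabla_Jf(x)\|\le L\|s\|$ for all $x\in\mathbb R^n$, all $J$ with $|J|\le q$, and all $s$ supported on $J$.

**Assumption 2.** We have $m<q$, and $g_i-e_i\ge\varepsilon/(L\sqrt n)$ for all $i$, where $\varepsilon>0$ is the target accuracy.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, and $s_I$ for $s$ with the entries outside $I$ set to zero. Put
$$\kappa=\frac{L\Delta}{\varepsilon^2},\qquad r=q+\Big\lceil\log_4\frac nq\Big\rceil,\qquad \Lambda=\Big\lceil\log_4\frac nr\Big\rceil,\qquad \bar L=\frac{3Lr}{q}.$$
Then $m+\Lambda+1\le r\le n$ and $n/r\le4^\Lambda\le4n/r$.

We use the norm $\omega(s)=\|s\|+\|s\|_1/\sqrt r$ and its dual norm $\omega^*$. Both are monotone in the absolute values of the entries. Since $\omega(s)\le2\|s\|$ when $s$ has at most $r$ nonzero entries,
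$$\omega^*(v)\le\eta\ \Longrightarrow\ \|v_I\|\le2\eta\ \text{ if }|I|\le r,\quad\text{and}\quad \#\{i:|v_i|>2\eta/\sqrt r\}<r.\tag{2.2}$$

Let $\beta=C_0\ln(n+n\kappa)\ge10$, where $C_0$ is a sufficiently large absolute constant. For the *levels* $\ell=0,\dots,\Lambda$ set
$$\eta_\ell=\frac{2^{-\ell}\varepsilon}{\sqrt{1800\beta(\Lambda+1)}},\qquad \rho=\frac{\eta_\Lambda}{64\bar L},\qquad \delta=\frac{\rho}{\sqrt r},\qquad \Gamma=\eta_\Lambda\rho=64\bar L\rho^2.$$

We have $\delta\le\varepsilon/(L\sqrt n)$. Hence each interval $[e_i,g_i]$ can be divided into *cells* with lengths in $[\delta,2\delta]$. Their endpoints, which include all finite bounds, form the *grid*. We denote by $O(x)$ the set of indices $i$ for which $x_i$ is not a grid point.

### 2.2 The algorithm

A violation spread over many coordinates can develop quickly, but a small sample reveals it. A violation concentrated on a few coordinates needs a large sample, but it develops slowly. The algorithm therefore draws small samples often and large samples rarely.

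**Sampling.** In iteration $t$, let $t_\ell$ be the largest multiple of $2^{\Lambda-\ell}$ not exceeding $t$. For each $\ell$ with $t_\ell=t$, we draw a new set $S_\ell$ that contains each index independently with probability $4^{-\ell}$. For $i\in S_\ell$ we store $p_i=\partial_if(x^t)$ in a table $p\in\mathbb R^n$.

Let $U_\ell$ be the union of all samples of levels greater than $\ell$ drawn in iterations $t_\ell,\dots,t$, and let $T_\ell=S_\ell\cup U_\ell$. With $T_{\Lambda+1}=\emptyset$, we have $T_0=[n]$ and $T_{\ell+1}\subseteq U_\ell\subseteq T_\ell$. The sets $I_\ell=T_\ell\setminus T_{\ell+1}$ partition $[n]$. We suppress the dependence of these sets on $t$.

**Step.** Moving a variable is penalized according to the age of its table entry. Define the norm
$$\Phi(s)=\sum_{\ell=0}^\Lambda\eta_\ell\,\omega(s_{I_\ell}),$$
and let $s^t$ solve the convex problem
$$\min\{p^\top s+\Phi(s):\ x^t+s\in P,\ \Phi(s)\le\Gamma\}.\tag{2.3}$$

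**Rounding.** Put $W_\ell=[n]\setminus(U_\ell\cup O(x^{t_\ell}))$ and
$$E_\ell(x)=\sum_{i\in W_\ell}|x_i-x_i^{t_\ell}|.$$
Each $E_\ell$ is affine on every product of cells. Start from $x=x^t+s^t$, and repeat the following move while $|O(x)|>r$.

1. Choose $r+1$ indices in $O(x)$ and a nonzero direction supported on them, along which $Ax,E_0,\dots,E_\Lambda$ are locally constant. Such a direction exists because $m+\Lambda+1\le r$.
2. Take the maximal segment through $x$ in this direction that keeps every coordinate in its closed cell.
3. Replace $x$ by one of the two endpoints, with probabilities that preserve the mean.

Every move puts another coordinate on the grid. The final point is feasible, has at most $r$ coordinates off the grid, and has mean $x^t+s^t$.

> **Algorithm 1: The MRCC algorithm for problem (2.1)**
>
> **Input:** $\bar x\in P$ and $q,L,\Delta,\varepsilon$.
>
> Round $\bar x$ to $x^0$, preserving only $Ax$.
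>
> **for** $t=0,1,2,\dots$ **do**
>
> 1. Draw the samples that are due and update $p$.
> 2. Solve (2.3) to obtain $s^t$.
> 3. Round $x^t+s^t$ to $x^{t+1}$.
> 4. If $\Phi(s^t)<\Gamma$, stop and **output** $x^{t+1}$.

## 3 Stationarity measures

For $x\in P$, the *KKT residual* is
$$R(x)=\min_{\lambda\in\mathbb R^m}\Big(\sum_{i=1}^nV_i\big(x_i,\partial_if(x)+a_i^\top\lambda\big)^2\Big)^{1/2}.$$
It equals the distance from $-\nabla f(x)$ to the normal cone of $P$ at $x$, and it involves no step size. The *model decrease measure* is
$$M(x)=\Big(2L\max_{s:\,x+s\in P}\Big\{-\langle\nabla f(x),s\rangle-\frac L2\|s\|^2\Big\}\Big)^{1/2}.\tag{3.1}$$
Without constraints, both measures equal $\|\nabla f(x)\|$.

**Lemma 3.1.** Let $x\in P$.

(a) Every feasible direction $d$ at $x$ satisfies $\langle\nabla f(x),d\rangle\ge-R(x)\|d\|$.

(b) If $x+\theta d\in P$ for all $\theta\ge0$, then $\langle\nabla f(x),d\rangle\ge-M(x)\|d\|$.

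(c) The maximizer $s^*$ in (3.1), which is the projected gradient step, satisfies $L\|s^*\|\le M(x)\le R(x)$.

*Proof.* Normal vectors have a nonpositive inner product with feasible directions, which gives (a). For (b), maximize in (3.1) over the ray spanned by $d$. In (c), the first inequality follows by comparing $s^*$ with $s=0$ and using strong concavity. The second follows from (a) and $R\|s\|-\frac L2\|s\|^2\le R^2/(2L)$. ∎

**Remark 3.2.** With a common Lipschitz constant, the measure of [10] is $\sqrt L$ times the length of a projected gradient step with step size $1/\big(\binom{n-1}{q-1}L\big)$. When no bound interferes with that step, it equals $R(x)/\big(\binom{n-1}{q-1}\sqrt L\big)$. The rate in [10] is therefore consistent with our lower bounds. By Lemma 3.1(a), the gap $\max_{y\in P}\langle\nabla f(x),x-y\rangle$ used in the experiments of [10] is at most $R(x)$ times the diameter of $P$.

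## 4 Convergence analysis of the MRCC algorithm

Assumptions 1 and 2 hold throughout this section. We first express Assumption 1 in the norm $\omega$, using a decomposition familiar from compressed sensing [5].

**Lemma 4.1.** For all $x,d\in\mathbb R^n$,
$$\omega^*(\nabla f(x+d)-\nabla f(x))\le\bar L\,\omega(d),\qquad f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\frac{\bar L}2\omega(d)^2.$$

*Proof.* Sort the entries of a vector $s$ by decreasing absolute value, and split them into consecutive blocks $s^{(1)},s^{(2)},\dots$ of size $k=\lfloor q/2\rfloor\ge q/3$. Then $\|s^{(j+1)}\|\le\|s^{(j)}\|_1/\sqrt k$, so
$$\sum_j\|s^{(j)}\|\le\|s\|+\sqrt{3/q}\,\|s\|_1\le\sqrt{3r/q}\;\omega(s).$$
Split $d$ in the same way and add its blocks to $x$ one at a time. A block of $d$ and a block of $s$ together occupy at most $q$ coordinates. Assumption 1 gives
$$\langle\nabla f(x+d)-\nabla f(x),s\rangle\le L\sum_{i,j}\|d^{(i)}\|\,\|s^{(j)}\|\le\bar L\,\omega(d)\,\omega(s).$$
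This is the first inequality, and the second follows by integration. ∎

The next lemma explains the purpose of the grid. Between two refreshes of level $\ell$, only a few variables outside $U_\ell$ change at all.

**Lemma 4.2.** In every iteration $t$:

(a) for each $\ell$, the points $x^{t+1}$ and $x^{t_\ell}$ differ in at most $3r$ coordinates outside $U_\ell$;

(b) $\omega(x^{t+1}-x^t)\le8\rho$.

*Proof.* An index in $W_\ell$ lies outside $T_{\ell+1}$, and hence in some $I_{\ell'}$ with $\eta_{\ell'}\ge\eta_\ell$. The constraint $\Phi(s^t)\le\Gamma$ therefore gives
$$\|s^t_{W_\ell}\|_1\le\sqrt r\,\Gamma/\eta_\ell=2^{\ell-\Lambda}r\delta.$$
While $t_\ell$ stays fixed, the set $W_\ell$ can only shrink, and rounding preserves $E_\ell$. Summing over at most $2^{\Lambda-\ell}$ iterations gives $E_\ell(x^{t+1})\le r\delta$.

Distinct grid points are at least $\delta$ apart. Thus at most $r$ of the changed coordinates outside $U_\ell$ are on the grid in both points. At most $2r$ coordinates are off the grid in one of the two points. This proves (a).

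For (b), note that $\omega(s^t)\le\Phi(s^t)/\eta_\Lambda\le\rho$. Let $v=x^{t+1}-x^t-s^t$, so that $\|v\|_\infty\le2\delta$. Since $t_\Lambda=t$ and $U_\Lambda=\emptyset$,
$$\|v\|_1\le E_\Lambda(x^{t+1})+\|s^t_{W_\Lambda}\|_1+2\delta\,|O(x^t)|\le4r\delta.$$
Hence $\|v\|^2\le8r\delta^2=8\rho^2$, and $\omega(v)\le(\sqrt8+4)\rho\le7\rho$. ∎

**Lemma 4.3.** In iteration $t$, for each $\ell$ and for $t'\in\{t,t+1\}$,
$$\omega^*\big(\nabla f(x^{t'})-\nabla f(x^{t_\ell})\big)\le\eta_\ell/8,\qquad \omega^*\big((\nabla f(x^{t'})-p)_{T_\ell}\big)\le\eta_\ell/8.$$

*Proof.* By Lemmas 4.1 and 4.2, each increment $\nabla f(x^{j+1})-\nabla f(x^j)$ has dual norm at most $8\bar L\rho=\eta_\Lambda/8$. The first vector is a sum of at most $2^{\Lambda-\ell}$ such increments.

Every $p_i$ with $i\in T_\ell$ was read in iteration $t_\ell$ or later. The second vector is therefore the same sum, with increment $j$ restricted to those $i\in T_\ell$ that were last read no later than iteration $j$. Restriction does not increase $\omega^*$. ∎

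**Proposition 4.4.** The index $\tau$ of the final iteration satisfies $\mathbb E[\tau]\le\frac{8\Delta}{3\Gamma}+\frac n{8r}$.

*Proof.* Since $s=0$ is feasible in (2.3), we have $p^\top s^t\le-\Phi(s^t)$. Lemma 4.3 gives $|\langle\nabla f(x^t)-p,s^t\rangle|\le\Phi(s^t)/8$.

If $t<\tau$, then $\Phi(s^t)=\Gamma$, and this event is determined before the rounding. Taking the expectation over the rounding, and using Lemmas 4.1 and 4.2(b), we obtain
$$\mathbb E[f(x^{t+1})]\le f(x^t)-\tfrac78\Gamma+32\bar L\rho^2=f(x^t)-\tfrac38\Gamma.$$

The initial rounding consists of mean-zero moves $d$ on $r+1$ coordinates, for which $\omega(d)^2\le6\|d\|^2$. These moves form a martingale, and each coordinate stays in an interval of length at most $2\delta$. Hence
$$\mathbb E[f(x^0)]-f(\bar x)\le3\bar L\,\mathbb E\|x^0-\bar x\|^2\le3\bar Ln\delta^2=\frac{3n}{64r}\Gamma.$$
Summing the expected decreases gives $\frac38\Gamma\,\mathbb E[\tau]\le\Delta+\frac{3n}{64r}\Gamma$. ∎

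It remains to show that the output is nearly stationary. Put $\gamma_\ell=5\eta_\ell/\sqrt r$ and
$$\mathcal V_\ell(\lambda)=\big\{i\notin U_\ell:\ V_i\big(x_i^{t_\ell},\partial_if(x^{t_\ell})+a_i^\top\lambda\big)>2\gamma_\ell\big\}.$$
We call iteration $t$ *representative* if, for all $\ell$ and all $\lambda\in\mathbb R^m$,
$$|\mathcal V_\ell(\lambda)\cap S_\ell|\le5r\quad\Longrightarrow\quad|\mathcal V_\ell(\lambda)|\le\beta r4^\ell.$$
In the next lemma we let the iterations continue past the stopping test.

**Lemma 4.5.** A given iteration fails to be representative with probability at most $(\Lambda+1)\big((4n+1)\exp(-\beta/8)\big)^r$.

*Proof.* Fix $\ell$. The sampling schedule is deterministic, so $S_\ell$ is independent of $(x^{t_\ell},U_\ell)$. Condition on this pair.

The set $\mathcal V_\ell(\lambda)$ is determined by the signs of $2n$ affine functions of $\lambda\in\mathbb R^m$. By the standard count of faces in a hyperplane arrangement, it takes at most $(4n+1)^m\le(4n+1)^r$ values.

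If one of these sets has more than $\beta r4^\ell$ elements, its intersection with $S_\ell$ has expected size greater than $\beta r\ge10r$. By Chernoff's bound, this size is at most $5r$ with probability at most $\exp(-\beta r/8)$. A union bound finishes the proof. ∎

**Proposition 4.6.** If the algorithm stops in a representative iteration $t$, then $R(x^{t+1})\le\varepsilon$.

*Proof.* The constraint $\Phi(s)\le\Gamma$ is inactive at $s^t$. Hence there are $\lambda\in\mathbb R^m$ and a subgradient $\xi$ of $\Phi$ such that
$$V_i(x_i^t+s_i^t,\ p_i+\xi_i+a_i^\top\lambda)=0\qquad\text{for all }i.$$
Every subgradient of $\Phi$ satisfies $\omega^*(\xi_{I_\ell})\le\eta_\ell$. Rounding moves only coordinates that lie strictly between their bounds, and for these the second argument is zero. So the same equations hold with $x^{t+1}$ in place of $x^t+s^t$.

Let $v_i=V_i(x_i^{t+1},\partial_if(x^{t+1})+a_i^\top\lambda)$. Then $v_i\le|\partial_if(x^{t+1})-p_i-\xi_i|$, and Lemma 4.3 gives
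$$\omega^*(v_{T_\ell})\le\frac{\eta_\ell}8+\sum_{\ell'\ge\ell}\eta_{\ell'}\le\frac52\eta_\ell.$$
By (2.2),
$$\#\{i\in T_\ell:v_i>\gamma_\ell\}<r,\qquad\text{and}\qquad\|v_I\|\le5\eta_0\ \text{ if }|I|\le r.\tag{4.1}$$

Fix $\ell$. Call $i\notin U_\ell$ *exceptional* if $x_i^{t+1}\ne x_i^{t_\ell}$, or if $\partial_if$ differs by more than $\gamma_\ell$ at these two points. By Lemma 4.2(a), Lemma 4.3 and (2.2), at most $4r$ indices are exceptional.

A non-exceptional index in $\mathcal V_\ell(\lambda)\cap S_\ell$ belongs to $T_\ell$ and has $v_i>\gamma_\ell$. Thus (4.1) gives $|\mathcal V_\ell(\lambda)\cap S_\ell|\le5r$, and therefore $|\mathcal V_\ell(\lambda)|\le\beta r4^\ell$.

An index with $v_i>3\gamma_\ell$ lies in $U_\ell\subseteq T_\ell$, or is exceptional, or lies in $\mathcal V_\ell(\lambda)$. Hence
$$\#\{i:v_i>3\gamma_\ell\}\le5r+\beta r4^\ell\le2\beta r4^\ell.$$

Now split the entries of $v$ into those above $3\gamma_0$, those in $(3\gamma_\ell,6\gamma_\ell]$ for $\ell=1,\dots,\Lambda$, and those not exceeding $3\gamma_\Lambda$. The first group is bounded by (4.1). We obtain
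$$\|v\|^2\le25\eta_0^2+\sum_{\ell=1}^\Lambda2\beta r4^\ell\cdot36\gamma_\ell^2+9n\gamma_\Lambda^2\le(250+1800\beta\Lambda)\,\eta_0^2\le\varepsilon^2.\qquad∎$$

**Theorem 4.7.** Let Assumptions 1 and 2 hold. All iterates of Algorithm 1 are feasible, and each iteration changes at most $3r$ variables. With probability at least $2/3$, the algorithm outputs a point $x$ with $M(x)\le R(x)\le\varepsilon$ after
$$O\Big(\Big(\frac nq\Big)^{3/2}(1+\kappa)\,\log^{3/2}\!\Big(\frac{2n}q\Big)\log(n+n\kappa)\Big)$$
queries. The implied constant is absolute.

*Proof.* Feasibility holds by construction. The bound $3r$ is Lemma 4.2(a) for $\ell=\Lambda$.

We have $\Delta/\Gamma=64\bar L\Delta4^\Lambda/\eta_0^2\le768(n/q)L\Delta/\eta_0^2$. By Proposition 4.4 and Markov's inequality, with probability at least $9/10$ the algorithm stops within
$$T=\Big\lceil C_1\frac nq(1+\kappa)\beta(\Lambda+1)\Big\rceil\ge2^\Lambda$$
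iterations, where $C_1$ is an absolute constant independent of $C_0$. By Lemma 4.5, for large $C_0$ the first $T$ iterations are all representative with probability at least $9/10$. On both events, Proposition 4.6 applies.

The expected number of queries in the first $T$ iterations is at most
$$\sum_{\ell=0}^\Lambda2T\,2^{\ell-\Lambda}\Big(\frac{n4^{-\ell}}q+1\Big)\le4T\Big(\frac nq2^{-\Lambda}+1\Big)\le8T\sqrt{\frac nq}\sqrt{\frac rq}.$$
The actual number exceeds ten times this bound with probability at most $1/10$. Both $r/q$ and $\Lambda+1$ are $O(\log(2n/q))$, and the theorem follows. ∎

**Remark 4.8.** By Lemma 4.1, the full gradient is $12(n/q)L$-Lipschitz. The standard analysis of PGM thus gives $O((n/q)^2(1+\kappa))$ queries, and Theorem 4.7 saves a factor $\sqrt{n/q}$ up to logarithms.

For $\kappa\ge1$, the total number of partial derivatives is $\tilde O(n^{3/2}q^{-1/2}L\Delta/\varepsilon^2)$. This bound improves with $q$ as long as the $q$-coordinate constant $L$ grows more slowly than $\sqrt q$.

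## 5 Lower bounds

This section has its own notation, and $n$ is assumed to be sufficiently large.

The hard instances consist of a long sequence of stages. To pass a stage, an algorithm must locate a hidden variable, which takes about $n/q$ queries. Passing about $\sqrt{n/q}$ stages decreases the objective by only about $\varepsilon^2/L$. An exact partial derivative could reveal the hidden variable by encoding its index in a single real number, so we mask it with Gaussian noise.

### 5.1 A chain of gates

Let $D=\lceil1024\ln n\rceil$, and let $N$ be the power of two in $(n/6,n/3]$. We use integers $1\le K_0\le N/D$ and $1\le K\le\sqrt{n/q}$.

Write $x=(y,w,z)$ with $y,w\in\mathbb R^N$, and let $z_1,\dots,z_{K_0}\in\mathbb R^D$ be disjoint blocks of $z$. Put $\hat w=Hw$, where $H$ is an orthogonal Hadamard matrix with entries $\pm N^{-1/2}$. Along a unit direction with at most $q$ nonzero entries,
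$$\text{each entry of }K\hat w\text{ changes at rate at most }K\sqrt{q/N}\le\sqrt6.\tag{5.1}$$

We fix four smooth functions.

* The function $\varphi$ is nonincreasing. It equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$.
* The function $\psi$ is nondecreasing. It vanishes on $(-\infty,\frac18]$, and $\psi'\ge1$ on $[\frac14,\frac12]$.
* The map $\varrho(\zeta)=\zeta/\sqrt{1+\|\zeta\|^2}$ is 1-Lipschitz and has bounded second derivative.
* The map $\chi(\zeta)=\chi_0(\|\zeta\|)\zeta/\|\zeta\|$ is a radial truncation. Here $\chi_0(t)=t$ for $t\le D^4$, $\chi_0$ is constant for $t\ge2D^4$, $0\le\chi_0'\le1$ and $|\chi_0''|\le1$. Thus $\chi$ is 1-Lipschitz, has bounded second derivative, and satisfies $\|\chi\|\le2D^4$.

A *gate* is a smooth function of $x$ with values in $[-1,1]$. At a given point it is *closed* if its value is below $\frac14$, *open* if its value is above $\frac12$, and *ajar* otherwise. A point *touches* a gate if the value exceeds $\frac18$.

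For gates $\pi_1,\dots,\pi_k$ with $k\le n$, put $\varphi_l=\varphi(\pi_l)^D$ and define the *weights*
$$\theta_l=\varphi_l\prod_{j<l}(1-\varphi_j)\quad(l\le k),\qquad\theta_{k+1}=\prod_{j\le k}(1-\varphi_j).$$
The weights sum to one. If no gate is ajar, all the weight lies on the first closed gate, or on index $k+1$ if there is none. The derivative $\partial\theta_{l'}/\partial\pi_l$ vanishes unless $\pi_l$ is ajar. It is zero for $l'<l$ and nonnegative for $l'>l$.

**Lemma 5.1.** Along a curve on which $|\pi_l'|\le a$ for all $l$, we have $\sum_l|\theta_l'|=O(aD)$. If also $|\pi_l''|\le a^2$ for all $l$, then $\sum_l|\theta_l''|=O(a^2D^2)$.

*Proof.* Since $\varphi^{D-2}\le4\varphi^D+2^{2-D}$, we have $|\varphi_l^{(j)}|=O((aD)^j)(\varphi_l+1/n)$ for $j=1,2$. The weights are multilinear in $\varphi_1,\dots,\varphi_k$, and for $l<l'$,
$$\sum_j\Big|\frac{\partial\theta_j}{\partial\varphi_l}\Big|=2\prod_{j<l}(1-\varphi_j),\qquad\sum_j\Big|\frac{\partial^2\theta_j}{\partial\varphi_l\partial\varphi_{l'}}\Big|=2\prod_{j<l',\,j\ne l}(1-\varphi_j).$$
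Now use $\sum_l(\varphi_l+1/n)\prod_{j<l}(1-\varphi_j)\le2$. For the mixed terms, apply it first to the sum over $l'>l$ and then to the sum over $l$. ∎

**Lemma 5.2.** Let $v$ be a unit vector and $\pi(\zeta)=\langle v,\varrho(\zeta)\rangle$. If $\pi(\zeta)\le\frac12$ and $c\ge4$, then $\|\zeta-c\nabla\pi(\zeta)\|\ge\frac12$.

*Proof.* Put $\nu=\sqrt{1+\|\zeta\|^2}$ and write $\zeta=\pi\nu v+\zeta'$ with $\zeta'\perp v$. The vector $\zeta-c\nabla\pi$ has component $X=\pi\nu-c(1-\pi^2)/\nu$ along $v$. Its orthogonal component is $(1+c\pi/\nu^2)\zeta'$. Suppose that its norm is below $\frac12$.

If $c\pi/\nu^2\le-\frac12$, then $\pi<0$ and $c/\nu\ge\frac12$. This gives $X\le-|\pi|-(1-\pi^2)/2\le-\frac12$, which is impossible. Hence $1+c\pi/\nu^2>\frac12$, and so $\|\zeta'\|<1$.

If $\pi\le-\frac12$, then again $X\le-\frac12$. Thus $|\pi|\le\frac12$, and the identity $\nu^2(1-\pi^2)=1+\|\zeta'\|^2$ gives $\nu<2$. But then $X\le1-\frac32$, a contradiction. ∎

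The *outer gates* are $\pi_i=\langle v_i,\varrho(z_i)\rangle$ for $i\le K_0$, where the $v_i$ are uniform unit vectors in $\mathbb R^D$. Their weights are denoted by $\theta_i$. For each $i$ there are *inner gates* $\pi_{i1},\dots,\pi_{iK}$, which depend on $w$ and have weights $\theta_{ik}$. Both hard instances have the form
$$f=Q-D^6\sum_{i=1}^{K_0}\psi(\pi_i)-\sum_{i=1}^{K_0}\theta_iF_i,\tag{5.2}$$
$$F_i=\sum_{k=1}^{K+1}\theta_{ik}G_{ik}+4\theta_{i,K+1}(1+\pi_i)+\frac{D^2}K\sum_{k=1}^K\psi(\pi_{ik}).$$
Here $Q$ is $\frac12\|z\|^2$ plus a quadratic function of $w$. The *rewards* $G_{ik}$ depend on $(y,w)$ and are $O(D^4)$ in absolute value, so that $|F_i|=O(D^4)$.

Each *stage* $(i,k)$, with $i\le K_0$ and $k\le K$, has a random matrix
$$B_{ik}=\sigma\Xi_{ik}+\sum_lc_l\,\mathbf e_{j_l}^\top,\qquad\sigma=\frac1{400\sqrt{qD}}.\tag{5.3}$$
The matrix $\Xi_{ik}$ is standard Gaussian, with $N$ columns and at most $D+1$ rows, and $\mathbf e_j$ is the $j$th unit vector. The sum has at most $D$ terms, with $\|c_l\|\le3$. The indices $j_l$, called *keys*, are independent and uniform on $[N]$. The data of different stages and the vectors $v_i$ are all independent.

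We call the data *regular* if every column of every $\sigma\Xi_{ik}$ has norm at most $0.01/\sqrt q$. By Gaussian concentration, this fails with probability at most $n^3\exp(-2D)$.

**Lemma 5.3.** Suppose that $\|\nabla_zf(x)\|\le\frac14$ and that some outer gate is not open at $x$. Then there is an $i$ such that $\theta_i=1$ near $x$ and some inner gate $\pi_{ik}$ is not open.

*Proof.* We have $\nabla_{z_i}f=z_i-c\nabla\pi_i$ with
$$c=D^6\psi'(\pi_i)+\sum_{l\le K_0}\frac{\partial\theta_l}{\partial\pi_i}F_l+4\theta_i\theta_{i,K+1}.$$
If $\pi_i$ were ajar, Lemma 5.1 would give $c\ge D^6-O(D^5)\ge4$, contradicting Lemma 5.2. So no outer gate is ajar, and the first closed one has $\theta_i=1$ near $x$. If all its inner gates were open, then $\theta_{i,K+1}=1$ and again $c\ge4$. ∎

### 5.2 The instance with one constraint

Let $K=\lfloor\sqrt{n/q}\rfloor$. Let $u$ be the first entry of $\hat w$, and let $\hat w_1,\dots,\hat w_K\in\mathbb R^D$ be disjoint blocks of the remaining entries. The feasible set is the cone
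$$P_1=\Big\{x:\ \sum_jy_j=u,\ y\ge0\Big\}.$$
Stage $(i,k)$ has one key $j_{ik}$ and an independent uniform unit vector $v_{ik}\in\mathbb R^D$. Set
$$B_{ik}=\sigma\Xi_{ik}+\binom2{v_{ik}}\mathbf e_{j_{ik}}^\top,\qquad\pi_{ik}=\langle v_{ik},\varrho(K\hat w_k)\rangle,$$
$$G_{ik}=\Big\langle\chi(B_{ik}y),\binom1{\varrho(K\hat w_k)}\Big\rangle,\qquad G_{i,K+1}=0,$$
$$Q=\frac12\|z\|^2+\frac12\|w\|^2+\frac{K-1}2\Big(u^2+\sum_k\|\hat w_k\|^2\Big)-8u.$$

**Proposition 5.4.** For regular data, all outer gates are open at every $x\in P_1$ with $R(x)\le\frac14$.

*Proof.* Suppose not, and take $i$ from Lemma 5.3. We use Lemma 3.1(a) repeatedly.

*The total mass is of order $1/K$.* Let $d_j$ be the direction that increases $y_j$ and $u$ by one and fixes the other entries of $(y,\hat w,z)$. It is feasible and has norm $\sqrt2$. Its opposite is feasible when $y_j>0$. We have
$$\langle\nabla f,d_j\rangle=Ku-8-\partial_{y_j}F_i,\qquad|\partial_{y_j}F_i|\le\sqrt2(\sqrt5+0.01)<3.2.$$
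Using $d_j$ gives $Ku\ge4$. So some $y_j$ is positive, and using $-d_j$ gives $Ku\le12$. In particular, $\chi$ is the identity near each $B_{ik}y$, and $|G_{ik}|\le39/K$.

*No inner gate is ajar.* Fix $k$, and regard $\pi_{ik}$ as a function of $\zeta=K\hat w_k$. Differentiation gives
$$\nabla_{\hat w_k}f=\zeta-c_k\nabla\pi_{ik}(\zeta)+\xi.$$
The term $\xi$ comes from $\sigma\Xi_{ik}y$ and has norm at most $0.01Ku\le0.12$. The coefficient is
$$c_k=D^2\psi'(\pi_{ik})+K\theta_{ik}y_{j_{ik}}+K\sum_{l\le K}\frac{\partial\theta_{il}}{\partial\pi_{ik}}G_{il}+4K(1+\pi_i)\frac{\partial\theta_{i,K+1}}{\partial\pi_{ik}}.$$
Since $\frac14+0.12<\frac12$, Lemma 5.2 shows that $c_k<4$ whenever $\pi_{ik}$ is not open. If $\pi_{ik}$ were ajar, we would have $c_k\ge D^2-O(D)\ge4$.

*All the mass lies on one key.* Let $\pi_{ik}$ be the first closed inner gate, so that $\theta_{ik}=1$ near $x$. Up to an error of at most $0.015$, the derivative $\partial_{y_j}F_i$ equals $2+\pi_{ik}\ge1$ for $j=j_{ik}$, and equals $0$ otherwise.

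Suppose $y_j>0$ for some $j\ne j_{ik}$. Moving mass from $y_j$ to $y_{j_{ik}}$ is then a feasible direction of norm $\sqrt2$. The derivative along it is at most $-0.97<-\sqrt2/4$, which is impossible. Hence $y_{j_{ik}}=u$. This gives $c_k\ge Ku\ge4$, a contradiction. ∎

### 5.3 The instance with several constraints

A variable close to its bound contributes little to $M$, even if it violates the KKT conditions. We therefore need a different instance for this measure.

Let $\mu=\min\{m,\sqrt q,\sqrt{n/q}\}\ge2D^6$. Let $m_0$ be the largest power of two not exceeding $\mu$, and put $K=\lfloor m_0/D^6\rfloor$. Split $[N]$ into $m_0$ equal groups, and let $h(j)$ be the group of $j$. Let $u\in\mathbb R^{m_0}$ consist of the first $m_0$ entries of $\hat w$. The feasible set is the cone
$$P_2=\Big\{x:\ \sum_{j:\,h(j)=h}y_j=u_h\ \text{ for }h\le m_0,\ \ y\ge0\Big\}.$$

Stage $(i,k)$ has $D$ keys $j_{ik1},\dots,j_{ikD}$, and $B_{ik}=\sigma\Xi_{ik}+\sum_l\mathbf e_{j_{ikl}}^\top$ is a row vector. Put $B_{i,K+1}=0$. Let $\alpha_h=1-\varphi(Ku_h)$, and let $\bar\alpha$ be the average of the $\alpha_h$. Set
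$$\pi_{ik}=\frac{\varphi(8\bar\alpha)}D\sum_{l=1}^D\alpha_{h(j_{ikl})},\qquad G_{ik}=\chi\Big(B_{ik}y+\sum_{k'<k}\sum_{l=1}^Du_{h(j_{ik'l})}\Big),$$
$$Q=\frac12\|z\|^2+\frac12\|w\|^2+\frac{K-1}2\|u\|^2.$$

For this instance, regularity also requires that for each $i$ no group contains more than $D$ of the $KD$ keys, counted with multiplicity. Since $KD\le m_0$, this fails with probability at most $n^2/D!$.

**Proposition 5.5.** Let $M$ be defined by (3.1) with any constant $L_0\ge1$ in place of $L$. For regular data, all outer gates are open at every $x\in P_2$ with $M(x)\le\frac14$.

*Proof.* Suppose not. By Lemma 3.1(b), Lemma 5.3 applies and gives an index $i$.

*The vector $u$ is small.* Scale $(y,u)$ by a factor $t$, keeping the other entries of $(\hat w,z)$ fixed, and differentiate at $t=1$. Each $\alpha_h$ has derivative $O(1)$, and hence so does each inner gate. Each reward has derivative $O(D^4)$. By Lemma 5.1, $F_i$ has derivative $O(D^5)$.

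We have $\|(y,u)\|^2\le2\|u\|^2$. The feasible step with $t=1-1/(2L_0)$ in (3.1) gives
$$\tfrac1{16}\ge M(x)^2\ge K\|u\|^2-O(D^5)-\tfrac12\|u\|^2.$$
Thus $K\|u\|^2=O(D^5)$. This has three consequences.

1. Since $\alpha_h\le16K^2u_h^2$, we have $\bar\alpha=O(KD^5/m_0)=O(1/D)$. So $\varphi(8\bar\alpha)=1$ near $x$.
2. Since $\|u\|\le\sqrt{m_0}/K$ and $m_0\le\sqrt q$, we have $|\sigma\Xi_{ik}y|\le0.01\sqrt{m_0/q}\,\|u\|\le0.01/K$.
3. By $y_j\le u_{h(j)}$, regularity and the Cauchy–Schwarz inequality, the remaining part of each argument of $\chi$ lies between $0$ and $D\sqrt K\|u\|=O(D^{7/2})$. So $\chi$ acts as the identity near $x$.

*Raising an inner gate does not decrease $F_i$.* Consequences 2 and 3, together with $y_j\le u_{h(j)}$, give $G_{il'}-G_{il}\ge-0.02/K$ for $l'>l$. Since the weights sum to one,
$$\frac{\partial F_i}{\partial\pi_{il}}\ge\frac{D^2}K\psi'(\pi_{il})+\sum_{l'>l}\frac{\partial\theta_{il'}}{\partial\pi_{il}}(G_{il'}-G_{il})\ge0.$$
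Indeed, the sum vanishes unless $\pi_{il}$ is ajar, and in that case it is at least $-O(D)/K$.

*A descent ray exists.* Let $\pi_{ik}$ be the first inner gate that is not open. One of its keys $j$ has $\alpha_{h(j)}<1$, and hence $Ku_{h(j)}<\frac12$. Let $d$ increase $y_j$ and $u_{h(j)}$ by one, fixing the other entries of $(y,\hat w,z)$. Then $d\in P_2$ and $\|d\|=\sqrt2$.

Along $d$ no inner gate decreases, and each $G_{il}$ with $l\ge k$ has derivative at least $0.99$. Moreover, $\theta_{il}=0$ for $l<k$. Therefore
$$\langle\nabla f,d\rangle\le Ku_{h(j)}-0.99<-\sqrt2/4,$$
contradicting Lemma 3.1(b). ∎

### 5.4 The number of queries

The rest of the argument applies to both instances.

**Lemma 5.6.** For regular data, $f$ satisfies Assumption 1 with constant $L_0=D^8$, and $f(0)-\inf f\le K_0D^7$.

*Proof.* The Hessian is symmetric, so it suffices to bound the second derivative of $f$ along a unit direction $d$ with at most $q$ nonzero entries. Let $j\in\{1,2\}$ denote the order of a derivative along $d$.

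By (5.1), all gates have $j$th derivative $O(D^{j/2})$, and $Q''=O(D)$. By Lemma 5.1, the $j$th derivatives of each family of weights have absolute sum $O(D^{3j/2})$.

Regularity and $\|d\|_1\le\sqrt q$ show that $\sigma\Xi_{ik}y$ changes at rate at most $0.01$. Together with (5.1), this shows that every argument of $\chi$ changes at rate $O(D)$. Hence $G_{ik}^{(j)}=O(D^{4+j})$ and $F_i^{(j)}=O(D^{4+3j/2})$. It follows that $(\sum_i\theta_iF_i)''=O(D^7)$.

The blocks $z_i$ are disjoint, so $(\sum_i\psi(\pi_i))''=O(1)$. Altogether $|f''|=O(D^7)$.

Finally, $f(0)=0$, $Q\ge-32$, and the other terms of (5.2) are $O(K_0D^6)$. ∎

In both instances,
$$\text{a fixed point touches a given gate with probability at most }\exp(-D/128)\le n^{-8}.\tag{5.4}$$
For gates defined by a random unit vector, this is the bound on spherical caps [2, Lemma 2.2]. An inner gate of Section 5.3 is an average of $D$ independent variables in $[0,1]$ with mean $\bar\alpha\,\varphi(8\bar\alpha)\le\frac1{16}$, so Hoeffding's inequality applies.

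**Lemma 5.7.** Fix a stage with matrix $B$, and let $T_0=\lfloor\sigma^2N/D^5\rfloor$. An algorithm with no prior information on this stage performs $T_0$ adaptive rounds. In each round it chooses $y\in\mathbb R^N$ and at most $q$ columns, and it observes $By$ and these columns of $B$. It then names $T_0+1$ points. The probability that one of them touches the gate of the stage is $O(D^{-1/2})$.

*Proof.* We may assume that the algorithm is deterministic. We compare with the *null experiment*, in which the answers are computed from $\sigma\Xi$ in place of $B$.

Let $\Pi_t$ be the orthogonal projection onto the span of all vectors to which $B$ is applied in rounds $1,\dots,t$. It is known before the answers of round $t$ are given. Halt either experiment just before the first round in which $\|\Pi_t\mathbf e_j\|^2>\sigma^2/D^3$ for some key $j$.

Condition on the keys and the vectors $c_l$ in (5.3), and orthonormalize the measurement vectors in their order of appearance. Given the past, a new unit vector $a$ yields a Gaussian observation with covariance $\sigma^2I$. Its mean is $\sum_lc_la_{j_l}$ in the true experiment and zero in the null experiment.

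We have $\|\sum_lc_la_{j_l}\|^2\le9D\sum_la_{j_l}^2$. By the chain rule, the Kullback–Leibler divergence between the halted transcripts is at most
$$\frac{9D}{2\sigma^2}\cdot D\cdot\frac{\sigma^2}{D^3}=\frac9{2D}.$$
By Pinsker's inequality, their total variation distance is $O(D^{-1/2})$.

It remains to bound, in the null experiment, the probability of halting or of naming a touching point. There the full transcript is independent of the keys and of the gate.

At most $qT_0$ columns are read directly. The rank of $\Pi_{T_0}$ exceeds their number by at most $T_0$, so the remaining diagonal entries of $\Pi_{T_0}$ sum to at most $T_0$. Hence at most $qT_0+T_0D^3/\sigma^2\le2N/D^2$ indices exceed the halting threshold. Some key is among them with probability at most $2/D$. By (5.4), a named point touches the gate with probability at most $(T_0+1)n^{-8}$. ∎

**Theorem 5.8.** There is an absolute constant $C$ with the following property. Let $n\ge C$, $2\le q\le n$ and $\ln^Cn\le\kappa=L\Delta/\varepsilon^2\le n$. Consider randomized algorithms that may query any point of $\mathbb R^n$ and that receive $f(x)$ together with $\nabla_Jf(x)$.

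In each case below there is a set $P\ni0$ of the form (2.1), with finite bounds satisfying $g_i-e_i\ge\varepsilon/L$. For every algorithm there is a smooth $f$, satisfying Assumption 1 and $f(0)-\inf_Pf\le\Delta$, on which the algorithm fails the stated task with probability at least $1/2$.

(a) The set $P$ has one equality constraint. The task is to output $x\in P$ with $R(x)\le\varepsilon$ within $(n/q)^{3/2}\kappa/\ln^Cn$ queries.

(b) The set $P$ has at most $m$ equality constraints, where $\mu=\min\{m,\sqrt q,\sqrt{n/q}\}\ge\ln^Cn$. The task is to output $x\in P$ with $M(x)\le\varepsilon$ within $\mu(n/q)\kappa/\ln^Cn$ queries.

*Proof.* Take $K_0=\lfloor\kappa/(16D^{15})\rfloor$, which lies between $1$ and $N/D$. Use the instance of Section 5.2 for (a) and that of Section 5.3 for (b).

*Scaling.* Put $a=4\varepsilon L_0/L$. By Lemma 5.6, the function $(La^2/L_0)f(x/a)$ has constant $L$ and initial gap at most $\Delta$. This scaling multiplies both measures by $4\varepsilon$. It therefore suffices to treat $f$ itself, with constant $L_0$ and accuracy $\frac14$.

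*Finite bounds.* Intersect the cone with a box $[-b_0,b_0]^n$. On the cone we have $\|y\|\le\|w\|$. For regular data, the gradient of $f-Q$ is bounded in terms of $n$ alone. Hence $\langle\nabla f(x),x\rangle\ge\frac12\|x\|^2-C_n\|x\|$ on the cone, for some $C_n$ depending only on $n$.

Take $b_0$ large. If $\|x\|\ge b_0-1$, a step of length $1/L_0$ towards the origin shows that $R(x)\ge M(x)\ge1$. If $\|x\|<b_0-1$, the box does not affect $R(x)$. By Lemma 3.1(c), it also does not affect $M(x)$ when $M(x)\le\frac14$. Thus Propositions 5.4 and 5.5 remain valid, and for regular data a successful output must open the gate $\pi_{K_0}$.

*Simulation.* Fix the random bits of the algorithm, and treat its output as one more query. Order the stages lexicographically. Let $f_{ik}$ be obtained from (5.2) by replacing with zero the gates $\pi_l$ for $l\ge i$ and the gates $\pi_{il}$ for $l\ge k$.

If $x$ touches none of the replaced gates, then $f$ and $f_{ik}$ have the same value and gradient at $x$. The function $f_{ik}$ involves only $v_1,\dots,v_{i-1}$, the data of earlier stages, and $B_{ik}$. Its answer to a query depends on $B_{ik}$ only through $B_{ik}y$ and at most $q$ columns.

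We simulate the algorithm, starting in stage $(1,1)$. If a query arrives in stage $(i,k)$ and touches $\pi_{ik}$, the stage ends and the query is passed to the next stage. Otherwise it is answered from $f_{ik}$. After the last stage, queries are answered from $f$.

When a query is answered in stage $(i,k)$, the replaced gates other than $\pi_{ik}$ have not yet been used by the simulation. They are therefore independent of the query. There are at most $2n$ such gates, and we consider at most $n^3$ queries. By (5.4), with probability $1-o(1)$ no query touches one of these gates at the time it is answered. On this event the simulation agrees with the true run, and the output can open $\pi_{K_0}$ only if all $K_0K$ stages end.

*Counting.* Call a stage *short* if it ends after at most $T_0$ queries have been answered in it. By Lemma 5.7, conditionally on the past, a stage is short with probability $O(D^{-1/2})$. By Markov's inequality, with probability $1-o(1)$ at most half of the stages are short. Ending all stages then takes at least
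$$\frac{(T_0+1)K_0K}2=\Omega\Big(\frac nq\cdot\frac{K\kappa}{D^{21}}\Big)$$
queries.

In case (a), $K=\Omega(\sqrt{n/q})$. In case (b), $K=\Omega(\mu/D^6)$. For large $C$, the displayed number exceeds the stated budget. So the event that the data are regular and the algorithm succeeds has probability $o(1)$. The data are regular with probability $1-o(1)$, and hence some regular realization makes the algorithm fail with probability at least $1/2$. ∎

## 6 Conclusions

We determined, up to logarithmic factors, the randomized query complexity of reaching KKT residual $\varepsilon$ in problem (2.1). For $1\le m<q$, bounds at least $\varepsilon/(L\sqrt n)$ apart, and $\operatorname{polylog}(n)\le L\Delta/\varepsilon^2\le n$, it is
$$\tilde\Theta\Big(\Big(\frac nq\Big)^{3/2}\frac{L\Delta}{\varepsilon^2}\Big),$$
see Theorems 4.7 and 5.8. Thus coordinate methods improve on the PGM bound by a factor of about $\sqrt{n/q}$, while a rate proportional to $n/q$ is impossible for the KKT residual. The same complexity holds for the model decrease measure when $q\ge\sqrt n$ and $\operatorname{polylog}(n)\le\sqrt{n/q}\le m<q$.

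Our lower bound for a single constraint concerns the KKT residual only. Its constraint has coefficients of different magnitudes, including zeros, so it does not cover the special case $a=\mathbf 1$. The upper bound counts queries, and reducing the arithmetic cost of subproblem (2.3) remains open.
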